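# The Sharp Detection Threshold for Predictive Biomarker Discovery with Black-Box Outcome Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive biomarkers are often sought in randomized trials with more biomarkers than patients. The outcome regression can rarely be learned consistently in such trials, so semiparametric theory does not say how weak a biomarker can be and still be found. We answer this question for the univariate importance parameter of Boileau et al. (2022), in 1:1 trials with bounded outcomes and bounded, standardized biomarkers.

Suppose that a black-box learner trained on a fraction $t$ of the $n$ patients has excess risk at most $r(t)$, outside an event of nearly exponentially small probability, and that $1/r$ is continuous. Let $\sigma^2$ bound the variance obtained with the true regression. Let $I(r)$ be the infimum of $\int_0^1H$ over polynomials $H\ge 1/r$ with nonnegative coefficients. If $\log(p/s)$ diverges and is at most $n^{1/25}$, the minimax threshold for discovering $s$ of $p$ biomarkers under false discovery rate control is

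$$\sqrt{\frac{2\{\sigma^2+1/I(r)\}\log(p/s)}{n}}.$$

A single procedure attains it without knowing $\sigma$, $r$ or $s$. This procedure controls the false discovery rate in finite samples for every learner and every dependence among the biomarkers. Conversely, for some learner with the same learning curve, no procedure succeeds uniformly below the threshold. When $1/r$ is concave and nondecreasing, the constant in braces is $\sigma^2+r(1/2)$. The result is information-theoretic: the procedure takes exponential time.

## 1 Introduction

Precision medicine depends on finding the measurements that modify the effect of a therapy. These predictive biomarkers must usually be picked out of thousands of correlated candidates, using a trial of a few hundred patients. Investigators therefore need to know which biomarkers such a trial can reveal when false discoveries are kept under control.

Boileau et al. (2022) separated this task from the estimation of treatment rules. Their method, uniCATE, scores each biomarker by the slope of the treatment effect on that biomarker alone. It estimates the slope from augmented inverse probability weighted (AIPW) pseudo-outcomes, with an outcome regression fit by cross-validated machine learning. Boileau et al. (2023) extended the framework, and Bargagli-Stoffi and Melikechi (2026) pursue a similar goal through stability selection. The appeal of the AIPW approach in a trial is that the pseudo-outcomes are unbiased however poor the regression is (see also Wager et al., 2016).

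Unbiasedness does not settle error control or power. An inconsistent regression adds a term of the same order as the efficient variance. An unstable one can correlate the folds, as Jiang et al. (2025) showed for AIPW in proportional dimensions. Fava (2026) recently obtained a central limit theorem allowing such correlation, under a locality condition. Screening many biomarkers, however, requires control of probabilities as small as $1/p$, ideally with no condition on the learner.

Validity for every learner is available by training once on a held-out sample, or by processing patients in sequence (Luedtke and van der Laan, 2016; Waudby-Smith and Ramdas, 2024). The first option discards the training patients. The second scores early patients with a poorly trained regression. It has not been clear how much of this loss is necessary.

Work on optimality addresses other questions. The structure-agnostic theory of Balakrishnan et al. (2023) and Gu (2026) gives optimal estimation rates with black-box nuisance estimates. In a trial the rate is always $n^{-1/2}$, and the learner affects the constant. Velez (2026) compares numbers of folds to second order for consistent learners with a linear expansion.

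We determine the detection threshold, including its constant, in terms of the learner's learning curve. To our knowledge, this is the first sharp threshold for discovery with a possibly inconsistent black-box regression. It requires bounded data, a high-probability learning curve and a growth condition on the dimension, stated as A1–A3 below.

The optimal procedure stabilizes the learner, bets sequentially against each null hypothesis, and averages the final wealth over all ways of sorting patients into ordered folds. Such averaging is known to preserve validity (Wasserman et al., 2020; Vovk and Wang, 2021). Our main finding is that, after stabilization, it recovers all the power that is recoverable in the minimax sense.

Section 2 sets up the problem. Section 3 gives the procedure and the theorems, Section 4 evaluates the threshold in examples, and Section 5 discusses limitations. Proofs are in the Appendix.

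## 2 Variable Importance Parameters

Let $(W_i,Y_i^{(0)},Y_i^{(1)})$, $i=1,\dots,n$, be i.i.d. with law $P$, and write $\mathcal D$ for this collection. The covariates $W=(V,B)$ consist of $p$ biomarkers $B$ and at least one further real covariate $V$. Treatments $A_i$ are i.i.d. Bernoulli$(1/2)$ and independent of $\mathcal D$. We observe $O_i=(W_i,A_i,Y_i)$ with $Y_i=Y_i^{(A_i)}$. Put $\varepsilon_i=2A_i-1$ and $L=\log n$, with $n\ge3$.

**(A1)** *Bounded, standardized data: $|Y^{(0)}|,|Y^{(1)}|,|B_j|\le L$, $\mathbb E[B_j]=0$ and $\mathbb E[B_j^2]=1$ for all $j$.*

The importance parameter of Boileau et al. (2022) is then

$$\Psi_j=\mathbb E\big[(Y^{(1)}-Y^{(0)})B_j\big].$$

Biomarker $j$ is null if $\Psi_j=0$. The false discovery rate (FDR) is the expected fraction of reported biomarkers that are null, with $0/0=0$. Nothing is assumed about sparsity or about the dependence among biomarkers.

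In a 1:1 trial, the AIPW pseudo-outcome uses a fitted regression only through the sum $f(w)$ of its predictions in the two arms. It equals $\varepsilon\{2Y-f(W)\}$. The best choice of $f$ is $\mu(w)=\mathbb E[Y^{(1)}+Y^{(0)}\mid W=w]$. For any fixed $f$, the variable $\varepsilon B_j\{2Y-f(W)\}$ has mean $\Psi_j$ and variance $\sigma_j^2+\rho_j(f)$, where

$$\sigma_j^2=\operatorname{Var}\big[\varepsilon B_j\{2Y-\mu(W)\}\big],\qquad \rho_j(f)=\mathbb E\big[B_j^2\{f(W)-\mu(W)\}^2\big].$$

At $\Psi_j=0$, $\sigma_j^2$ is the variance of the efficient influence function of Boileau et al. (2022). The excess risk $\rho_j(f)$ does not vanish merely because the treatment probability is known.

A *learner* $\mathcal A$ is any measurable rule that maps a finite, possibly empty, sample to a function with values in $[-2L,2L]$. It may depend on $n$. Let $f_m$ be its output on $m$ i.i.d. observations.

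A *learning curve* is a function $r:[0,1]\to(0,\infty]$ such that $1/r$ is continuous and not identically zero. Define

$$I(r)=\inf\Big\{\int_0^1H(t)\,dt:\ H\text{ a polynomial with nonnegative coefficients},\ H\ge 1/r\text{ on }[0,1]\Big\}.\tag{1}$$

This number is positive and finite.

## 3 Inference

The procedure has three steps.

**Step 1: stabilize the learner.** A *partial dataset* $x$ is a list of $n$ entries, each an observation or a blank. Let $x^{-R}$ be $x$ with the positions in $R$ blanked. Let $\phi(x)\in[-1,1]^n$ be the learner's predictions at $W_1,\dots,W_n$ after training on $x$, divided by $2L$. Distances in this step use the norm $|y|_n^2=n^{-1}\sum_iy_i^2$.

Set $h=\lceil L^{10}\rceil$ and $\Delta=\lceil n/L^{30}\rceil$. For $|R|\le h\Delta$, define

$$\mathcal C(x,R)=\operatorname{conv}\{\phi(x^{-R'}):R'\supseteq R,\ |R'|\le h\Delta\}.$$

The stabilized predictions are

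$$F(x)=2L\,\operatorname*{arg\,min}_{y\in[-1,1]^n}\Big\{\frac{|y|_n^2}{\sqrt h}+\frac1\Delta\sum_{k=0}^{\Delta-1}\max_{|R|\le k}\operatorname{dist}\big(y,\mathcal C(x,R)\big)\Big\}.\tag{2}$$

Lemma S1 shows that $F(x)$ is close to a mixture of the learner's fits on slightly smaller samples. It also shows that $F(x)$ moves little when any sufficiently small set of entries is altered. We need this worst-case property, whereas bagging provides stability on average over deleted points (Soloff et al., 2024).

**Step 2: bet, and average over fold labels.** Fix $K\ge1$ and labels $u\in\{0,\dots,K-1\}^n$. Let $F_i^u$ be the $i$th coordinate of $F(x)$, where $x$ retains exactly the patients with labels below $u_i$. Put

$$X_{ij}^u=\varepsilon_iB_{ij}(2Y_i-F_i^u).$$

For integer stakes $z=(z_0,\dots,z_{K-1})$ with $|z_k|\le\sqrt n/(8L^2)$, let $t_k=z_k/\sqrt n$ and

$$E_j(K,z)=\mathbb E_u\prod_{i=1}^n\big(1+t_{u_i}X_{ij}^u\big),\tag{3}$$

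where $\mathbb E_u$ is the uniform average over labels. Then mix over all such $K$ and $z$:

$$E_j=\sum_{K,z}\pi(K,z)E_j(K,z),\qquad \pi(K,z)=2^{-K}\prod_{k=0}^{K-1}\frac1{3(1+|z_k|)^2}.$$

**Step 3: select.** Apply the e-BH rule at level $\alpha\in(0,1)$. That is, report the biomarkers with the $k$ largest values of $E_j$, where $k$ is the largest rank whose value is at least $p/(\alpha k)$. Report none if there is no such rank.

**Theorem 1.** *Under A1, the procedure has FDR at most $\alpha$, for every $n$, $p$, $P$ and learner.*

Theorem 1 is a short consequence of known arguments. The difficulty lies in the power, which is governed by the next result. Fix $j$ and write

$$d_i=B_{ij}(Y_i^{(1)}-Y_i^{(0)}),\qquad \bar t=\frac1K\sum_kt_k,\qquad \bar T=\mathbb E_u\sum_it_{u_i}X_{ij}^u.$$

**Theorem 2.** *Assume A1 and fix $K$. Conditionally on $\mathcal D$, as $n\to\infty$,*

$$\log E_j(K,z)=\bar T-\frac12\Big\{\bar t^{\,2}\sum_id_i^2+\operatorname{Var}(\bar T\mid\mathcal D)\Big\}+o_P(1).\tag{4}$$

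*The remainder is uniform over learners, values of $\mathcal D$, and stakes with $\max_k|z_k|\le n^{1/49}$.*

Up to scale, $\bar T$ is a cross-fitted estimator averaged over all splits. Its variance includes every cross-fold covariance. Theorem 2 says that (3) behaves like a Gaussian likelihood ratio based on $\bar T$, although that variance is never estimated. No accuracy is required of the learner.

The threshold requires two more conditions. Fix $\sigma>0$ and a learning curve $r$.

**(A2)** *Learning curve: for all $j$ and all $0\le m\le n$, $\sigma_j\le\sigma$ and $\mathbb P\{\rho_j(f_m)>r(m/n)\}\le e^{-n/\log n}$.*

**(A3)** *Dimension: the integers $1\le s\le p$ vary with $n$ so that $\ell=\log(p/s)\to\infty$ and $\ell\le n^{1/25}$.*

A2 requires neither consistency nor stability. For large $n$, its probability bound follows from an exponential deviation inequality for the risk around a slightly lower curve. Let $\mathcal M_n(\mathcal A)$ be the set of laws satisfying A1 and A2. Define

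$$\sigma_\star^2=\sigma^2+\frac1{I(r)},\qquad \psi_\star=\sigma_\star\sqrt{\frac{2\ell}{n}},\qquad \mathcal S_P(\psi)=\{j:|\Psi_j|\ge\psi\}.$$

**Theorem 3.** *Assume A3 and fix $\eta\in(0,1)$.*

*(a) For every sequence of learners $\mathcal A_n$, the expected fraction of $\mathcal S_P((1+\eta)\psi_\star)$ reported by the procedure tends to one. This holds uniformly over $P\in\mathcal M_n(\mathcal A_n)$ for which that set has at least $s$ elements.*

*(b) There are learners $\mathcal A_n$ with the following property. Take any procedures with FDR at most $\alpha$ on $\mathcal M_n(\mathcal A_n)$. For large $n$ there is $P\in\mathcal M_n(\mathcal A_n)$ with $|\mathcal S_P((1-\eta)\psi_\star)|\ge s$ under which the probability of reporting any biomarker is at most $\alpha+o(1)$.*

The competitors in (b) are arbitrary functions of the data. They may know $\sigma$, $r$, $s$ and the learner's code, and they need to be valid only under A2. The procedure in (a) does not use $\sigma$, $r$ or $s$, and it remains valid when A2 fails. Adaptation and this extra robustness therefore cost nothing to first order.

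**Corollary 1.** *The constant in Theorem 3 takes the following values.*

1. *If $1/r$ is concave and nondecreasing, then $\sigma_\star^2=\sigma^2+r(1/2)$.*
2. *If $1/r$ is a polynomial with nonnegative coefficients, then $\sigma_\star^2=\sigma^2+(\int_0^1dt/r(t))^{-1}$.*
3. *If $r(t)=ct^{-a}$ with $a,c>0$, and $k=\lceil a\rceil+1$, then $\sigma_\star^2=\sigma^2+k(1-1/k)^{k-1}\,r(1-1/k)$.*

## 4 Examples

The first case of Corollary 1 covers $r(t)=b+ct^{-a}$ with $b\ge0$, $c>0$ and $0<a\le1$, the usual sum of approximation and estimation error. The best guarantee is then what one would get by scoring all $n$ patients with a regression trained on $n/2$ external patients.

The table takes $\sigma^2=1$ and $r(t)=t^{-a}$. It compares $\sigma_\star^2$ with the variances, scaled by $n$, of the two standard constructions when the learner's risk equals $r$. The best single split has variance $\min_t\{\sigma^2+r(t)\}/(1-t)$. Sequential estimation in one ordering, with inverse-variance weights, has variance $(\int_0^1dt/\{\sigma^2+r(t)\})^{-1}$.

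| $a$ | Unattainable benchmark $\sigma^2+r(1)$ | $\sigma_\star^2$ | One ordering | Best single split |
|---|---|---|---|---|
| 1/2 | 2 | 2.41 | 2.59 | 4.00 |
| 1 | 2 | 3.00 | 3.26 | 5.83 |
| 2 | 2 | 4.00 | 4.66 | 9.44 |

The gain over one ordering is modest for these curves, but it is unbounded in general. For $r(t)=a^{-2}t^{-a}$ with integer $a\to\infty$, $\sigma_\star^2$ tends to $\sigma^2$ while both competing variances diverge.

## 5 Discussion

When all that is known about the outcome regression is a learner's learning curve, $\sigma^2+1/I(r)$ replaces the semiparametric efficiency bound in the detection threshold. It is the exact first-order cost of learning the regression and discovering biomarkers in the same trial.

Three limitations should be kept in mind. First, the threshold is minimax over learners and distributions compatible with the curve. The least favourable example is artificial and has correlated biomarkers, so a particular learner or further structure may permit a lower threshold. Second, the procedure needs exponentially many fits, and its logarithmic tuning constants were chosen for the proofs. Whether a polynomial-time procedure attains the threshold is open. Third, we have not shown that the high-probability bound in A2 can be replaced by a bound in expectation, and we have not optimized the exponent in A3.

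## Appendix

Throughout, $c$ and $C$ are positive constants independent of $n$, $\|\cdot\|$ is the Euclidean norm, and $d_H$ is Hamming distance.

### S1 Auxiliary Results

Call a function $g$ of $n$ coordinates *$\beta$-Hölder* if $\|g(x)-g(x')\|\le\beta\sqrt{d_H(x,x')/n}$. We use two published inequalities for a product measure $\mathbb P$ on $n$ coordinates.

- For every set $S$ and $k\ge0$, $\mathbb P(S)\,\mathbb P\{d_H(x,S)\ge k\}\le e^{-k^2/n}$ (Talagrand, 1995).
- Every law $Q$ can be coupled with $\mathbb P$ so that $\mathbb E\,d_H\le\sqrt{n\,\mathrm{KL}(Q\|\mathbb P)/2}$ (Marton, 1986).

By the first, a real $\beta$-Hölder function is more than $\beta y$ from its median with probability at most $4e^{-ny^4}$. Hence

$$\operatorname{Var}g\le C\beta^2n^{-1/2},\qquad \mathbb P\{|g-\mathbb Eg|>C\beta n^{-1/6}\}\le4e^{-n^{1/3}}.\tag{S1}$$

**Lemma S1 (Stabilization).** *With the evaluation points $W_1,\dots,W_n$ held fixed,*

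$$|F(x)-F(x')|_n^2\le 12L^{37}\,d_H(x,x')/n,\qquad \operatorname{dist}\big(F(x),\,2L\,\mathcal C(x,\emptyset)\big)\le4L^{-4}.$$

The proof combines the strong-convexity argument of Bousquet and Elisseeff (2002) with the idea of the no-dimension Helly theorem (Adiprasito et al., 2020). Deletion-based scores are also used in black-box privacy wrappers (Linder et al., 2025).

*Proof.* Let $\Phi_k(y;x)$ be the maximum in (2), and let $\Omega(y;x)$ be its average over $k<\Delta$. Both are convex in $y$ and lie in $[0,2]$.

If $x$ and $x'$ differ only at $i$, then $\mathcal C(x',R)\supseteq\mathcal C(x',R\cup\{i\})=\mathcal C(x,R\cup\{i\})$. Thus $\Phi_k(\cdot;x')\le\Phi_{k+1}(\cdot;x)$. Telescoping and the triangle inequality give $|\Omega(\cdot;x)-\Omega(\cdot;x')|\le2d_H(x,x')/\Delta$ for all $x,x'$. Adding the strong-convexity inequalities at the two minimizers $y,y'$ gives

$$2h^{-1/2}|y-y'|_n^2\le4d_H(x,x')/\Delta,$$

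which implies the first claim.

For the second, start with $R_0=\emptyset$, and let $y_k$ be the point of least norm in $\mathcal C(x,R_k)$. If some $R$ with $|R|\le\Delta$ has $\operatorname{dist}(y_k,\mathcal C(x,R))>h^{-1/2}$, put $R_{k+1}=R_k\cup R$. Since $y_{k+1}\in\mathcal C(x,R_k)\cap\mathcal C(x,R)$,

$$|y_{k+1}|_n^2\ge|y_k|_n^2+|y_{k+1}-y_k|_n^2>|y_k|_n^2+1/h.$$

This cannot happen $h$ times, so some $y_k$ has $\Omega(y_k;x)\le h^{-1/2}$. The minimizer in (2) therefore has $\Phi_0\le\Omega\le2h^{-1/2}$. ∎

Now let $\varepsilon$ be uniform on $\{\pm1\}^n$. Let $\partial_ig$ be half the difference between the values of $g$ at $\varepsilon_i=1$ and $\varepsilon_i=-1$. For a field $a:\{\pm1\}^n\to\mathbb R^n$, put $N(a)=\sum_i\varepsilon_ia_i(\varepsilon)$.

Call $a$ *predictable* if, for some ordering of the coordinates, each $a_i$ depends only on earlier signs. Let $\mathcal F(\Lambda)$ be the convex hull of the predictable, $\Lambda$-Hölder fields with $|a_i|\le\Lambda/\sqrt n$. Different components may use different orderings, so $N(a)$ need not be a martingale sum.

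**Lemma S2 (Gaussian moment generating function).** *If $n\ge16$, $\Lambda\ge1$ and $a\in\mathcal F(\Lambda)$, then*

$$\big|\log\mathbb Ee^{N(a)}-\tfrac12\mathbb EN(a)^2\big|\le C\Lambda^5n^{-1/8}.$$

The proof uses integration by parts on the cube, as in the discrete Malliavin–Stein method (Nourdin et al., 2010).

*Proof. Tilted laws.* Let $b$ be a convex combination of predictable fields of norm at most $\beta$. Successive conditioning and Jensen's inequality give $\mathbb Ee^{\lambda N(b)}\le e^{\lambda^2\beta^2/2}$. The entropy inequality then gives, for a law $Q$ with divergence $\mathrm{KL}$ from the uniform law,

$$\mathbb E_QN(b)\le\beta\sqrt{2\,\mathrm{KL}},\qquad \mathbb E_QN(b)^2\le4\beta^2(\mathrm{KL}+1).$$

If $Q\propto e^{N(a')}$ with $a'\in\mathcal F(\Lambda)$, then $\mathrm{KL}\le\mathbb E_QN(a')\le\Lambda\sqrt{2\,\mathrm{KL}}$. For all such $Q$,

$$\mathrm{KL}\le2\Lambda^2,\qquad\mathbb E_QN(b)^2\le C\beta^2\Lambda^2.\tag{S2}$$

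*Smoothing.* Let $\delta=n^{-1/4}$, and let $\zeta_i$ be independent signs equal to $-1$ with probability $\delta$. Put $\tilde a(\varepsilon)=\mathbb E_\zeta a(\varepsilon\zeta)$, with coordinatewise multiplication. Smoothing preserves predictability in each ordering and both bounds, so $\tilde a\in\mathcal F(\Lambda)$. It moves each component by at most $\Lambda\sqrt\delta$ in norm.

Differentiate along the segment from $a$ to $\tilde a$ and apply (S2) with $b=a-\tilde a$. This shows that $\log\mathbb Ee^{N}$ changes by at most $C\Lambda^2n^{-1/8}$. By Cauchy–Schwarz, so does $\mathbb EN^2$. It remains to treat $Z=N(\tilde a)$.

*The Jacobian.* Let $J_{ki}=\partial_i\tilde a_k$. Each column has norm at most $\Lambda/(2\sqrt n)$, so the Frobenius norm satisfies $\|J\|_F\le\Lambda/2$. Let $\chi_i$ be $\zeta_i$ standardized. Conditioning on $\zeta_i$ gives

$$\partial_i\tilde a(\varepsilon)=c_\delta\,\varepsilon_i\,\mathbb E_\zeta[a(\varepsilon\zeta)\chi_i],\qquad c_\delta^2=\frac{(1-2\delta)^2}{4\delta(1-\delta)}\le\frac1\delta.$$

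For a unit vector $w$, Bessel's inequality and (S1) give

$$\|J^\top w\|^2\le\delta^{-1}\operatorname{Var}_\zeta\langle w,a(\varepsilon\zeta)\rangle\le C\Lambda^2n^{-1/4}.$$

Hence $\|J\|_{\rm op}\le C\Lambda n^{-1/8}$. Next, apply Bessel's inequality to $a(\varepsilon\zeta)-a(\varepsilon'\zeta)$ for the columns with $\varepsilon_i=\varepsilon_i'$, and use the column bound for the others. This gives

$$\|J(\varepsilon)-J(\varepsilon')\|_F^2\le2\Lambda^2d_H(\varepsilon,\varepsilon')/(\delta n).$$

So $S=\|\tilde a\|^2+\operatorname{tr}(J^2)$ is $C\Lambda^2\delta^{-1/2}$-Hölder.

*Integration by parts.* For $\lambda\in[0,1]$, let $\mathbb E_\lambda$ refer to the law proportional to $e^{\lambda Z}$. If $b_i$ does not depend on $\varepsilon_i$, then

$$\mathbb E_\lambda[\varepsilon_ib_i]=\mathbb E_\lambda[b_i\tanh(\lambda\,\partial_iZ)].\tag{S3}$$

We have $\partial_iZ=\tilde a_i+N(\partial_i\tilde a)$. The field $\partial_i\tilde a$ is a mixture of predictable fields of norm at most $\Lambda/\sqrt n$, so (S2) gives $\mathbb E_\lambda\|\nabla Z\|^2\le C\Lambda^4$. By (S3) and $|\tanh x-x|\le x^2$,

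$$\mathbb E_\lambda Z=\lambda\,\mathbb E_\lambda\langle\tilde a,\nabla Z\rangle+O(\Lambda^5n^{-1/2}).$$

Moreover, $\langle\tilde a,\nabla Z\rangle=S+N(b)$, where

$$b_k=(J\tilde a)_k-\varepsilon_k(J^2)_{kk}=\sum_i(\tilde a_i-\varepsilon_k\partial_k\tilde a_i)\,\partial_i\tilde a_k.$$

The second form shows that $b_k$ does not depend on $\varepsilon_k$. The first gives $\|b\|\le\|J\|_{\rm op}(\|\tilde a\|+\|J\|_F)\le C\Lambda^2n^{-1/8}$. By (S3) again,

$$|\mathbb E_\lambda N(b)|\le\mathbb E_\lambda\|b\|\|\nabla Z\|\le C\Lambda^4n^{-1/8}.$$

Marton's coupling and (S2) give $|\mathbb E_\lambda S-\mathbb E_0S|\le C\Lambda^{5/2}n^{-1/8}$. Finally, $\mathbb E_0S=\mathbb E_0\langle\tilde a,\nabla Z\rangle=\mathbb E_0Z^2$. Therefore

$$\frac{d}{d\lambda}\log\mathbb Ee^{\lambda Z}=\mathbb E_\lambda Z=\lambda\,\mathbb EZ^2+O(\Lambda^5n^{-1/8}).$$

Integrate over $[0,1]$. ∎

**Lemma S3 (Duality).** *For every $I'<I(r)$, there are $K$ and $\nu_0,\dots,\nu_{K-1}\ge0$ such that, with $0^0=1$,*

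$$\sum_k\frac{\nu_k}{r(k/K)}>I',\qquad \sum_k\nu_k(k/K)^q\le\frac1{q+1}\quad(q=0,1,2,\dots).\tag{S4}$$

*Proof.* For $g\in C[0,1]$, let $\mathcal I(g)$ be the infimum in (1) with $g$ in place of $1/r$. This functional is finite and sublinear. By the Hahn–Banach theorem, some linear functional $\nu\le\mathcal I$ has $\nu(1/r)=I(r)$. Since $\mathcal I(g)=0$ for $g\le0$, $\nu$ is positive and hence a measure. Its moments satisfy $\nu(t^q)\le\mathcal I(t^q)\le1/(q+1)$.

Move its mass down to the nearest point of $\{0,1/K,\dots,(K-1)/K\}$. No moment increases. By uniform continuity, the integral of $1/r$ converges to $I(r)$ as $K\to\infty$. ∎

### S2 Proofs

Fix $j$. Since $2Y=Y^{(1)}+Y^{(0)}+\varepsilon(Y^{(1)}-Y^{(0)})$,

$$t_{u_i}X_{ij}^u=t_{u_i}d_i+\varepsilon_ia_i^u,\qquad a_i^u=t_{u_i}B_{ij}(Y_i^{(1)}+Y_i^{(0)}-F_i^u).\tag{S5}$$

Given $\mathcal D$, the field $a^u$ is predictable when patients are ordered by label.

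**Theorem 1: Finite-sample FDR control.**

*Proof.* The factors in (3) are positive because $|X_{ij}^u|\le4L^2$. Given $\mathcal D$, integrate out the signs in decreasing order of label. By (S5), the product has conditional mean $\prod_i(1+t_{u_i}d_i)$. If $\Psi_j=0$, its unconditional mean is one.

The weights $\pi$ sum to at most one, so $\mathbb EE_j\le1$ for every null $j$. The e-BH rule has FDR at most $\alpha$ for any nonnegative statistics with this property, under arbitrary dependence (Wang and Ramdas, 2022). ∎

**Theorem 2: Expansion of the averaged wealth.**

*Proof.* Condition on $\mathcal D$ and put $\Lambda=n^{1/48}$. For large $n$, all terms in (S5) are bounded by $\Lambda/\sqrt n$. Changing one sign or label alters at most one entry of each of the $K$ partial datasets. By Lemma S1, $a^u\in\mathcal F(\Lambda)$. For the same reason, changing $(\varepsilon,u)$ on a set $R$ changes the coordinates of $a^u$ outside $R$ by at most $\Lambda\sqrt{|R|/n}$ in norm.

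Put $D_u=\sum_it_{u_i}d_i$ and $N_u=N(a^u)$, with label averages $\bar D$ and $\bar N$. Thus $\bar T=\bar D+\bar N$. Define

$$\Gamma(\varepsilon,u)=\sum_i(t_{u_i}X_{ij}^u)^2,\qquad \gamma(u,u')=\mathbb E_\varepsilon[(N_u-\bar N)(N_{u'}-\bar N)].$$

*Concentration.* The map $u\mapsto N_u$ into $L^2(\varepsilon)$ is $3\Lambda$-Hölder. To see this, let $u,u'$ differ on $R$. The restriction of $a^u-a^{u'}$ to $R^c$ is predictable if $R$ is placed first in the ordering. The restrictions of $a^u$ and $a^{u'}$ to $R$ are predictable in their own orderings. Each of these three fields has norm at most $\Lambda\sqrt{|R|/n}$.

Consequently $\Gamma$, $\gamma(u,u)$ and $\gamma(u,u')$ are bounded by $C\Lambda^2$ and are $C\Lambda^2$-Hölder. By (S1), each is within $o(1)$ of its mean outside an event of probability $4e^{-n^{1/3}}$. For independent $u,u'$, the means are

$$\bar\Gamma=\frac1K\sum_kt_k^2\sum_id_i^2+\mathbb E\|a^u\|^2,\qquad \bar\gamma=\mathbb E\|a^u\|^2-\mathbb E_\varepsilon\bar N^2,\qquad 0.$$

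The variables $D_u-\bar D$ and $N_u-\bar N$ are sub-Gaussian with variance proxy $C\Lambda^2$. By Cauchy–Schwarz, the exceptional events therefore contribute at most $\exp(C\Lambda^2-n^{1/3}/2)=o(1)$ to each expectation below.

*Second moment.* Let $M=\mathbb E_u\exp(D_u-\bar D+N_u-\bar N)$ and $m_0=\mathbb E_u\exp(D_u-\bar D)\ge1$. Apply Lemma S2 to $N_u-\bar N$ and to $N_u+N_{u'}-2\bar N$. Their fields lie in $\mathcal F(4\Lambda)$, and $\Lambda^5n^{-1/8}\to0$. Thus

$$\mathbb E_\varepsilon M=(1+o(1))\,\mathbb E_ue^{D_u-\bar D+\gamma(u,u)/2}=(1+o(1))\,m_0e^{\bar\gamma/2},$$

$$\mathbb E_\varepsilon M^2=(1+o(1))\,\mathbb E_{u,u'}e^{D_u+D_{u'}-2\bar D+\{\gamma(u,u)+\gamma(u',u')\}/2+\gamma(u,u')}=(1+o(1))\,m_0^2e^{\bar\gamma}.$$

Chebyshev's inequality gives $M=(1+o_P(1))m_0e^{\bar\gamma/2}$. Let $M'$ be $M$ with the factor $e^{-(\Gamma-\bar\Gamma)/2}$ inserted under $\mathbb E_u$. Concentration of $\Gamma$ gives $\mathbb E_\varepsilon|M'-M|=o(\mathbb E_\varepsilon M)$, so $M'$ has the same expansion.

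*Conclusion.* Taylor expansion, with remainders $O(\Lambda^3/\sqrt n)$, gives

$$\log E_j(K,z)=\bar T-\bar\Gamma/2+\log M'+o(1),\qquad \log m_0=\frac12\Big(\frac1K\sum_kt_k^2-\bar t^{\,2}\Big)\sum_id_i^2+o(1).$$

Substitute $\bar\Gamma$ and $\bar\gamma$, and use $\operatorname{Var}(\bar T\mid\mathcal D)=\mathbb E_\varepsilon\bar N^2$. ∎

**Theorem 3(a): Attaining the threshold.**

*Proof.* Let $\psi=(1+\eta)\psi_\star$ and suppose $\Psi_j\ge\psi$. Negative $\Psi_j$ is handled by negating the stakes. All bounds below are uniform in $j$, $P$ and the learner.

*Stakes.* Write $r_k=r(k/K)$. By Lemma S3, choose fixed $K$ and $\nu$ such that

$$I_K=\sum_k\nu_k/r_k,\qquad \sigma_K^2:=\sigma^2+1/I_K\le(1+\eta)\sigma_\star^2.$$

Let $\lambda_k=\nu_k/(r_kI_K)$. Call $k$ active if $\lambda_k>0$; sums over $k$ below run over active labels. Put $t=\psi/\sigma_K^2$ and $z_k=\lfloor\sqrt n\,tK\lambda_k\rfloor$. Then $z_k=O(\sqrt\ell)$, so these stakes are allowed and Theorem 2 applies. Also $t_k=(1+o(1))tK\lambda_k$, $\bar t=(1+o(1))t$ and $\log\pi(K,z)=-O(\log\ell)$.

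*Accuracy of the stabilized fit.* Put

$$c_i=B_{ij}\{Y_i^{(1)}+Y_i^{(0)}-\mu(W_i)\},\qquad e_i^u=B_{ij}\{\mu(W_i)-F_i^u\}.$$

Then $\sigma_j^2=\operatorname{Var}d_i+\mathbb Ec_i^2$. We claim that, with probability at least $1-e^{-\sqrt n}$ over $(\mathcal D,\varepsilon,u)$, every active $k$ satisfies

$$\sum_{i:u_i=k}(e_i^u)^2\le\frac nK\{r_k+o(1)\},\qquad \sum_{i:u_i=k}c_ie_i^u=o(n).\tag{S6}$$

Each label count is within $n/L$ of $n/K$, except with probability $Ce^{-cn/L^2}$. Fix such a $u$. Delete at most $h\Delta$ specified patients from $\{i:u_i<k\}$, and let $f$ be the resulting fit. By A2 and continuity, $\rho_j(f)\le r_k+o(1)$ except with probability $e^{-n/L}$.

Given the training data, replace $F_i^u$ by $f(W_i)$ in (S6). The summands of each sum are then i.i.d. and bounded by $16L^4$, with means $\rho_j(f)$ and $0$ respectively. By Hoeffding's inequality, both sums are within $n/L$ of their means except with probability $4e^{-cn/L^{10}}$. There are only $\exp\{O(n/L^{19})\}$ deletion sets, so a union bound covers all of them.

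Convexity extends the bounds to mixtures of these fits. By Lemma S1, passing from the nearest mixture to $F$ changes each sum by $O(n/L)$. This proves (S6). The sums are at most $16nL^4$ in absolute value. Hence, with probability tending to one over $\mathcal D$, their conditional means given $\mathcal D$ also satisfy (S6). Fix such a $\mathcal D$.

*Variance.* Write $\bar N=\bar t\sum_i\varepsilon_ic_i+N(\bar e)$, where $\bar e_i=\mathbb E_u[t_{u_i}e_i^u]$. Since $\bar e_i$ does not depend on $\varepsilon_i$, the covariance of the two terms is $\bar t\sum_ic_i\mathbb E_\varepsilon\bar e_i=o(nt^2)$.

For $U\subseteq\{1,\dots,n\}$, write $g[U]=\mathbb E_\varepsilon[g\prod_{i\in U}\varepsilon_i]$ for a Fourier coefficient. We have $N(\bar e)[U]=\sum_{i\in U}\bar e_i[U\setminus\{i\}]$, so

$$\mathbb E_\varepsilon N(\bar e)^2\le\sum_i\sum_{U\not\ni i}(|U|+1)\,\bar e_i[U]^2.$$

Given $u_i=k$, the coefficient $e_i^u[U]$ vanishes unless all labels in $U$ are below $k$. That event has probability $(k/K)^{|U|}$. Two applications of Cauchy–Schwarz give

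$$\bar e_i[U]^2\le\Big\{\sum_k\nu_k(k/K)^{|U|}\Big\}\sum_k\frac{t_k^2}{K^2\nu_k}\,\mathbb E_u\big[e_i^u[U]^2\,\big|\,u_i=k\big].$$

By (S4), the first factor is at most $1/(|U|+1)$. Parseval's identity and (S6) now give

$$\mathbb E_\varepsilon N(\bar e)^2\le nt^2\Big\{\sum_k\frac{\lambda_k^2r_k}{\nu_k}+o(1)\Big\}=nt^2\{1/I_K+o(1)\}.$$

*Power.* By Chebyshev's inequality, $\sum_id_i^2$ and $\sum_ic_i^2$ are within $o_P(n)$ of their means. The quantity in braces in (4) is thus at most $nt^2\{\sigma_K^2+2\Psi_j^2+o_P(1)\}$. Also $\bar T=n\bar t\,\Psi_j+O_P(\sqrt\ell)$, and $t\Psi_j\le2L^2t\to0$. Therefore

$$\log E_j\ge(1-o(1))\,nt\psi-\tfrac12nt^2\sigma_K^2-o_P(\ell)=\frac{n\psi^2}{2\sigma_K^2}-o_P(\ell)\ge(1+\eta)\ell-o_P(\ell).$$

So $E_j\ge2p/(\alpha s)$ with probability tending to one, uniformly over $j\in\mathcal S_P(\psi)$. By Markov's inequality, the fraction of $\mathcal S_P(\psi)$ passing this bound tends to one in probability. Whenever at least $s/2$ biomarkers pass it, e-BH reports all of them. ∎

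**Theorem 3(b): The lower bound.**

We build trials in which small sets of patients jointly carry noisy hints about the regression. Additive secret sharing, used as in private simultaneous message protocols (Feige et al., 1994), ensures that the encoding reveals nothing beyond those hints. The final step is the standard truncated second-moment argument for Gaussian detection (Ingster and Suslina, 2003).

*Proof.* Choose $\sigma'\in(0,\sigma)$ and $H(t)=\sum_{q=0}^Dh_qt^q$ with all $h_q>0$, such that

$$H>1/r\ \text{ on }[0,1],\qquad \sigma'^2+\Big(\int_0^1H\Big)^{-1}>(1-\eta)\sigma_\star^2.\tag{S7}$$

By compactness, $r\ge1/H+2\eta_0$ for some $\eta_0>0$. Set

$$G=\lfloor\sqrt n\rfloor,\quad \kappa_q=h_q\,q!\,(G/n)^q,\quad \delta=n^{-2},\quad p_0=\lfloor p/s\rfloor,\quad \psi=(1-\eta)\psi_\star+1/n.$$

Let $M$ be a multiple of $2G$, taken sufficiently large given $n$.

*Two priors.* Let $V$ be uniform on $\{1,\dots,M\}$. Give each value $v$ a group $g(v)\in\{1,\dots,G\}$ and a sign $\varsigma(v)$, with all combinations equally frequent. Draw independent uniform vectors $b_0,\dots,b_{p_0-1}\in\{\pm1\}^G$, and set

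$$B_j=\varsigma(V)\,b_{j\bmod p_0}(g(V)).$$

The biomarkers are standardized, and each vector is used at least $s$ times. Under the null prior, $\theta=0\in\mathbb R^G$. Under the alternative prior, $\theta=\psi b_k$ with $k$ uniform.

Under both priors, draw independent $\tilde\mu(v)\sim N(0,1/\kappa_0)$. With patient-level noise $Z\sim N(0,1)$, define ideal outcomes in each arm by

$$2\tilde Y=\tilde\mu(V)+\varepsilon\,\varsigma(V)\{\theta_{g(V)}+\sigma'Z\}.$$

For each set $U$ of values within one group, with $2\le|U|\le D+1$, draw an independent $\xi_U\sim N(0,1/\kappa_{|U|-1})$. For $v\in U$ and $e\in\{\pm1\}^{U\setminus\{v\}}$, define the *hint*

$$y(v,U,e)=\tilde\mu(v)-\varsigma(v)\,\xi_U\prod_{v'\in U\setminus\{v\}}e_{v'}.$$

For $U=\{v\}$, the hint is $0$.

*Encoding the hints.* Truncate each hint with $|U|\ge2$ at $\pm M$, round it to $\delta\mathbb Z$, and code it in a finite cyclic group. Split the code into shares indexed by $U\setminus\{v\}$, uniformly subject to their sum being the code. Use independent randomness for each hint, as part of the prior.

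The *message* of a value $v'$ and a sign $\varepsilon$ lists the shares indexed by $v'$ of all hints with $e_{v'}=\varepsilon$. Represent this finite list injectively by a number in $[0,\delta/2)$. To form the actual outcome $2Y$, truncate $2\tilde Y$ at $\pm L$, round to $\delta\mathbb Z$, and add the patient's message times an independent fair sign. The message can be read off as the distance from $2Y$ to $\delta\mathbb Z$.

Each prior draw thus defines a law $P$ satisfying A1. Under the null prior, both arms have the same conditional outcome mean, so every $\Psi_j$ is exactly zero. Under either prior, Gaussian tails and Markov's inequality give $\|2Y-2\tilde Y\|_{L^2(P)}\le1/n$ with prior probability tending to one. On this event, for large $n$,

$$\|\mu-\tilde\mu\|_{L^2(P)}\le1/n,\qquad \sigma_j\le(\sigma'^2+\psi^2)^{1/2}+1/n\le\sigma.$$

Under the alternative, at least $s$ biomarkers then have $\Psi_j\ge\psi-1/n=(1-\eta)\psi_\star$.

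*The learner.* Suppose the training values of $V$ are distinct and $v$ is not among them. The learner decodes every hint $y(v,U,e)$ for which $U\setminus\{v\}$ consists of training values and $e$ is their vector of observed signs. It averages these hints, including the zero hint, with weights $\kappa_{|U|-1}$, and truncates at $\pm2L$. In all other cases it returns zero. This rule does not depend on the prior draw.

Let $m_g$ be the number of training patients in group $g$, and put $\Pi(k)=\sum_q\kappa_q\binom kq$. Fix distinct training values and their signs. Before rounding and truncation, the errors $f(v)-\tilde\mu(v)$ at the other values are independent $N(0,1/\Pi(m_{g(v)}))$ under the prior.

There are at most $(2M+1)^n$ training configurations, while deviations of the mean squared error have probability exponentially small in $M$. As $M\to\infty$, the training values contribute negligibly to the risk, and with probability tending to one no hint is truncated. Truncating $f$ can only reduce its risk. So, with prior probability tending to one, every configuration with distinct values satisfies

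$$\rho_j(f)\le\frac1G\sum_g\frac1{\Pi(m_g)}+\eta_0\quad\text{for all }j.$$

Now $\Pi(k)\ge H((k-D)_+G/n)$, and $1/H$ is Lipschitz on $[0,\infty)$. Hence, for a training sample of size $m\le n$,

$$\frac1G\sum_g\frac1{\Pi(m_g)}\le\frac1{H(m/n)}+\frac Cn\Big(G+\sum_g|m_g-m/G|\Big).$$

The last sum has mean at most $\sqrt{Gn}$ and changes by at most $2$ when one patient is replaced. By the bounded differences inequality, the last term is at most $\eta_0$ except with probability $e^{-cn}$. Ties in $V$ have probability at most $n^2/M$. Thus A2 holds, and both priors give $\mathcal M_n(\mathcal A_n)$ probability tending to one.

*Reduction to a Gaussian experiment.* Condition on the vectors $b_k$ and on all $(V_i,\varepsilon_i)$, with the $V_i$ distinct. Their law is the same under both priors. Call a hint *complete* if all its shares are observed.

The observed shares of an incomplete hint are uniform and independent of everything else. Those of a complete hint are uniform given its code. The data can therefore be simulated from the $\tilde Y_i$ and the complete hints, without knowing $\theta$. Complete hints with $v$ outside the sample involve only $\tilde\mu(v)$ and variables $\xi_U$ with $U$ not contained in the sample. They are independent of the rest and free of $\theta$, so they too can be simulated.

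What remains is equivalent to the following variables, for sets $U$ of at most $D+1$ sampled values in a group $g$, and $V_i\in U$:

$$\varepsilon_i\varsigma(V_i)\{2\tilde Y_i-y(V_i,U,\varepsilon)\}=\theta_g+\sigma'Z_i+\xi_U'.\tag{S8}$$

Here $\xi'_U=\xi_U\prod_{i':V_{i'}\in U}\varepsilon_{i'}$ for $|U|\ge2$, and $\xi'_{\{V_i\}}=\varepsilon_i\varsigma(V_i)\tilde\mu(V_i)$. These are independent $N(0,1/\kappa_{|U|-1})$ variables. The key point is that all members of $U$ share the same $\xi'_U$.

Let group $g$ contain $n_g$ patients. Let $\bar Z_g$ be the mean of their $Z_i$, and let $\bar\xi_g$ be the precision-weighted mean of their $\xi'_U$. The residuals $Z_i-\bar Z_g$ and $\xi'_U-\bar\xi_g$ are independent of these means and free of $\theta$. So (S8) can be simulated from the independent Gaussian variables $\theta_g+\sigma'\bar Z_g+\bar\xi_g$, whose variances are

$$\frac{\sigma'^2}{n_g}+\Big\{\sum_q\kappa_q\binom{n_g}{q+1}\Big\}^{-1}\ \ge\ \frac{\sigma'^2}{n_g}+\frac Gn\Big(\int_0^{n_gG/n}H\Big)^{-1}.$$

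With probability tending to one, $\max_g|n_gG/n-1|\le n^{-1/8}$. By (S7), all these variances then exceed $v_0=(1-\eta)\sigma_\star^2G/n$. Up to total variation $o(1)$, the data are therefore the same randomized function, under both priors, of the vectors $b_k$ and an observation $T\sim N(\theta,v_0I_G)$.

*Indistinguishability.* Put $x^2=G\psi^2/v_0=\{2(1-\eta)+o(1)\}\ell$ and $T_k=\langle b_k,T\rangle/\sqrt{Gv_0}$. The likelihood ratio of the alternative to the null is $p_0^{-1}\sum_ke^{xT_k-x^2/2}$.

Let $R_k=e^{xT_k-x^2/2}\,1\{T_k\le x+\sqrt x\}$. Under the null, $\mathbb ER_k\to1$ and

$$\mathbb ER_k^2\le e^{x^2/2+x^{3/2}}=o(p_0),\qquad \mathbb ER_kR_{k'}\le\cosh(x^2/G)^G\le e^{x^4/(2G)}\to1\quad(k\ne k').$$

Hence $p_0^{-1}\sum_kR_k\to1$ in $L^2$. The likelihood ratio dominates this average and has mean one, so it tends to one in $L^1$. The two mixture laws of the data thus have total variation distance $o(1)$.

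When all biomarkers are null, the FDR is the probability of reporting anything. That probability is at most $\alpha+o(1)$ under the null mixture, and hence also under the alternative mixture. Since almost all alternative prior mass lies on laws with the required properties, one of them satisfies the stated bound. ∎

**Corollary 1: Evaluation of the constant.**

*Proof.* For an integer $k\ge2$, put $t_0=1-1/k$. The sequence $(q+1)t_0^q$ attains its maximum $w_k=kt_0^{k-1}$ at both $q=k-2$ and $q=k-1$. Every feasible $H$ in (1) therefore satisfies

$$\int_0^1H\ge\frac{H(t_0)}{w_k}\ge\frac1{w_k\,r(t_0)}.\tag{S9}$$

In case 1, take $k=2$, so that $w_k=1$. A supporting line of $1/r$ at $1/2$ has nonnegative coefficients and attains (S9). In case 2, take $H=1/r$. In case 3, write $a=k-2+\omega$ with $\omega\in(0,1]$. The weighted arithmetic–geometric mean inequality shows that

$$H(t)=\frac{(1-\omega)(t/t_0)^{k-2}+\omega(t/t_0)^{k-1}}{r(t_0)}$$

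is feasible, and it attains (S9). ∎
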